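# Second-order optimality conditions for approximate Pareto solutions characterize 2-smoothable Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the Banach spaces in which approximate Pareto solutions of smooth vector optimization problems, with a compact family of inequality constraints and a constraint qualification, obey a second-order fuzzy Karush–Kuhn–Tucker condition. They are exactly the spaces with an equivalent 2-uniformly smooth norm. On every other Banach space we construct a bounded real-analytic function with Lipschitz gradient that has a direction of curvature at most $-1$ at every point. For unconstrained scalar problems we find the best constant in the second-order condition, in every space, up to an absolute factor. For such problems with Lipschitz Hessians a weaker estimate always holds, and its exponent can be improved exactly in superreflexive spaces. Problems in function spaces and semidefinite problems are treated as applications.

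## 1 Introduction

We study the vector optimization problem

$$
\mathrm{Min}_{\,\mathbb R^m_+}\ f(x):=(f_1(x),\dots,f_m(x))\quad\text{s.t.}\quad x\in C:=\{x\in X\mid g_t(x)\le 0,\ t\in T\},\tag{VP}
$$

where $X$ is a real Banach space, $T$ is a compact (possibly empty) index set, and the functions $f_i$, $i\in I:=\{1,\dots,m\}$, and $g_t$ are twice continuously differentiable. When $X$ is infinite-dimensional, (VP) often has only approximate solutions, and optimality conditions have to be formulated for these.

At first order, the geometry of $X$ causes no difficulty. Using Ekeland's principle [7] and a constraint qualification, Son, Tuyen and Wen [17, Theorem 3.1] obtained a fuzzy Karush–Kuhn–Tucker (KKT) condition. Within distance $\delta$ of a $\xi$-weakly Pareto solution, it provides a feasible point whose KKT residual is at most $\varepsilon/\delta$, where $\varepsilon=\max_i\xi_i$. Such a condition does not distinguish approximate minima from saddle points. We ask whether the nearby point can also be required to satisfy the second-order necessary condition, with an error of order $\varepsilon/\delta^2$, or at least with an error that tends to zero with $\varepsilon$.

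For scalar problems, positive answers go back to Omori [15] on Riemannian manifolds with curvature bounds; see also [1]. In Hilbert spaces, and in spaces with a 2-uniformly smooth norm, they follow from the principle of Borwein and Preiss [4]. The converse results known to us use nonsmooth test functions. Fabian, Hájek and Vanderwerff [8] derived smooth bump functions from variational principles for lower semicontinuous functions. Wang [18, Theorem 1.6] recently characterized martingale type 2 by the existence of proximal subgradients of Lipschitz concave functions. Mari and Pessoa [14] characterized the viscosity form of Omori's principle on finite-dimensional manifolds. These results do not decide the question for smooth data, since a $C^2$ function has a proximal subgradient everywhere. Nor can one simply mollify a nonsmooth example: the direction of negative curvature varies with the point, and averaging can destroy it.

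This paper answers the question completely. The second-order condition holds if and only if $X$ has an equivalent 2-uniformly smooth norm (Theorem 3.4). Sufficiency (Theorem 3.1) combines known tools. The main new result is necessity: in any other space, even the weakest second-order condition fails for an unconstrained, bounded, real-analytic objective with Lipschitz gradient (Theorem 3.3). The construction uses classical solutions of a Bellman equation on the finite-dimensional quotients of $X$. It also gives the best constant in the unconstrained scalar case, up to an absolute factor (Theorem 3.2). Directions may be measured in a second, stronger norm, so these results also determine which dense spaces of directions can be tested in a given $X$. Theorem 3.5 describes what remains true for unconstrained scalar problems with Lipschitz Hessians.

Section 2 collects definitions and auxiliary facts. The main results are proved in Section 3, and Section 4 applies them to function spaces and to semidefinite constraints.

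## 2 Preliminaries

Throughout, $X\ne\{0\}$, $B(x,\delta)$ is a closed ball, and $B_X=B(0,1)$. We write $\varphi''(x)[h]:=\varphi''(x)(h,h)$ and

$$\Delta_h\varphi(x):=\varphi(x+h)+\varphi(x-h)-2\varphi(x).$$

We fix a dense linear subspace $Z\subset X$ of *test directions*, with a norm $|\cdot|\ge\|\cdot\|$ and closed unit ball $B_Z$. The main case is $Z=X$ with $|\cdot|=\|\cdot\|$.

### 2.1 Approximate Pareto solutions

**Definition 2.1** (see [17])**.** Let $\xi\in\mathbb R^m_+\setminus\{0\}$. A point $\bar x\in C$ is a *$\xi$-weakly Pareto solution* of (VP) if no $x\in C$ satisfies $f_i(x)+\xi_i<f_i(\bar x)$ for all $i\in I$. Replacing $\xi_i$ by $\xi_i\|x-\bar x\|$ defines a *$\xi$-quasi-weakly Pareto solution*.

For a single unconstrained objective $\varphi$ and $\xi=\varepsilon$, the first notion means that $\varphi(\bar x)\le\inf\varphi+\varepsilon$. We then call $\bar x$ an *$\varepsilon$-minimizer*.

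We always assume that $(x,t)\mapsto(g_t(x),g_t'(x),g_t''(x))$ is norm continuous. The constraint qualification at $x\in C$ is

$$\exists\, d\in X:\quad g_t'(x)d<0\ \text{ whenever } g_t(x)=0.\tag{$\mathcal U$}$$

Since $T$ is compact, $(\mathcal U)$ persists at nearby feasible points.

With infinitely many constraints, second-order conditions contain the envelope term discovered by Kawasaki [12]. For $x\in C$, $h\in X$ and $t\in T$, put

$$e(t)=e(x,h;t):=\limsup_{s\to t,\ r\downarrow0}\ \frac{2}{r^2}\big(g_s(x)+r\,g_s'(x)h\big),$$

where $s=t$ is allowed. The function $e$ is upper semicontinuous. We call $h$ *admissible at $x$* if $e(t)<+\infty$ for all $t\in T$. In that case $e$ is finite and nonnegative on the compact set

$$T(x,h):=\{t\in T\mid g_t(x)=0,\ g_t'(x)h=0\},$$

and equals $-\infty$ elsewhere. If $T$ is finite, admissibility means that $g_t'(x)h\le0$ for the active indices, and $e=0$ on $T(x,h)$.

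### 2.2 Smoothings of the norm

Let $1\le q\le2$. The space $X$ is *$q$-smoothable* if it has an equivalent norm $N$ such that, for some $c$,

$$N(x+h)^q+N(x-h)^q\le2N(x)^q+c\,N(h)^q\qquad\text{for all }x,h.\tag{1}$$

We use the following standard facts [2, 16].

- Up to the value of $c$, (1) is equivalent to the bound $\Delta_hN(x)\le cN(h)^q$ for $N(x)=1$. In particular, $q$-smoothability passes to smaller $q$.
- Every space is 1-smoothable, and 2-smoothability is equivalent to martingale type 2.
- A space is superreflexive if and only if it is $q$-smoothable for some $q>1$.
- The $L^p$ norms and the Schatten $p$-norms satisfy (1) with $q=2$ and $c=2(p-1)$ when $2\le p<\infty$. For $1\le p\le2$, $L^p$ is $p$-smoothable.

**Definition 2.2.** A *smoothing* is a convex function $\omega:X\to\mathbb R$ with $\|x\|\le\omega(x)\le\|x\|+1$ for all $x$. The *smoothing constant* $\sigma=\sigma(X,Z)\in[0,\infty]$ is the infimum of the numbers $s$ for which some smoothing satisfies

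$$\Delta_h\omega(x)\le s|h|^2\qquad(x\in X,\ h\in Z).$$

Every smoothing is 1-Lipschitz. Smoothings form a compact set for pointwise convergence, so a finite infimum is attained. For finite-dimensional $Z=X$, the number $\sigma$ is a variant of the regularity constant of Juditsky and Nemirovski [11].

If $P$ is convex and continuous and $z^*\in\partial P(x)$, the subgradient inequality at $x-h$ gives

$$P(x+h)\le P(x)+z^*h+\Delta_hP(x).\tag{2}$$

**Lemma 2.1.**

(i) *Let $V\subset X$ be a linear subspace with a norm $N$ that satisfies (1) and $\|\cdot\|\le AN$. Then some smoothing satisfies $\Delta_h\omega\le cA^qN(h)^q$ for all $h\in V$.*

(ii) *$\sigma(X,X)<\infty$ if and only if $X$ is 2-smoothable.*

(iii) *If $\sigma<\infty$ and $h_1,\dots,h_n\in Z$, then the average of $\|\sum_j\pm h_j\|$ over all signs is at most $(2\sigma\sum_j|h_j|^2)^{1/2}$.*

*Proof.* (i) Put $\omega(x):=1+\inf_{v\in V}\{\|x-v\|+A^qN(v)^q\}$. This function is convex. It is a smoothing because $\tau^q-\tau\ge-1$ for $\tau\ge0$. Using $v\pm h$ as competitors at $x\pm h$ gives the estimate.

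(ii) One implication follows from (i). For the other, take a smoothing $\omega$ that realizes $\sigma$. After symmetrization, $\omega$ is even. The gauge $N$ of $\{\omega\le2\}$ satisfies $\|\cdot\|/2\le N\le\|\cdot\|$. Convexity and $\omega(0)\le1$ give $N\le\max\{1,\omega-1\}$.

Let $N(x)=1$ and $z^*\in\partial\omega(x)$. Then $\omega(x)=2$, $\|z^*\|\le1$ and $z^*x\ge1$. By (2), $N(x+k)\le1+\sigma\|k\|^2$ for $k\in\ker z^*$. If $\|h\|\le1/2$, write $h=\alpha x+k$ with $k\in\ker z^*$. Then $|\alpha|\le\|h\|$ and $\|k\|\le3\|h\|$, so

$$N(x\pm h)=(1\pm\alpha)\,N\Big(x\pm\frac{k}{1\pm\alpha}\Big)\le1\pm\alpha+18\sigma\|h\|^2 .$$

Hence $\Delta_hN(x)\le36\sigma\|h\|^2$. The triangle inequality handles larger $h$.

(iii) For $\tau>0$, averaging over one sign at a time bounds the average of $\omega(\tau\sum_j\pm h_j)$ by $1+\frac12\sigma\tau^2\sum_j|h_j|^2$. Divide by $\tau$ and minimize over $\tau$. ∎

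The next lemma is the Borwein–Preiss iteration [4], with a smoothing in place of a power of the norm; compare [13].

**Lemma 2.2.** *Let $S\subset X$ be closed, let $\psi$ be continuous on $S$, and let $\bar x\in S$ satisfy $\psi(\bar x)\le\inf_S\psi+\varepsilon$, where $\varepsilon>0$. Suppose that a smoothing satisfies $\Delta_h\omega\le s|h|^q$ for $h\in Z$, where $1\le q\le2$. Then for every $\delta>0$ there are $x_\delta\in S\cap B(\bar x,\delta)$ and a convex $(8\varepsilon/\delta)$-Lipschitz function $P$ on $X$ such that $x_\delta$ minimizes $\psi+P$ on $S$ and*

$$\Delta_hP\le72\,s\,\varepsilon\,\delta^{-q}|h|^q\qquad(h\in Z).$$

*Proof.* Put $a_k:=8^{-k}\varepsilon$, $r_k:=2^{-k}\delta/6$, $\psi_0:=\psi$ and $x_0:=\bar x$. Define

$$\psi_{k+1}:=\psi_k+a_k\,\omega\big((\cdot-x_k)/r_k\big),$$

and choose $x_{k+1}\in S$ with $\psi_{k+1}(x_{k+1})\le\inf_S\psi_{k+1}+a_{k+1}$. Then

$$\psi_k(x_k)-a_k+\frac{a_k}{r_k}\|x_{k+1}-x_k\|\le\psi_{k+1}(x_{k+1})\le\psi_k(x_k)+2a_k .$$

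Thus $\|x_{k+1}-x_k\|\le3r_k$, and $x_k$ converges to some $x_\delta\in S\cap B(\bar x,\delta)$.

The series $P:=\sum_ka_k\omega((\cdot-x_k)/r_k)$ converges uniformly on bounded sets. It has the stated properties because $\sum_ka_k/r_k=8\varepsilon/\delta$ and $\sum_ka_kr_k^{-q}\le72\varepsilon\delta^{-q}$. Finally, let $k\to\infty$ in the inequality $\psi_k(x_k)\le\psi_k(x)+a_k$, $x\in S$. ∎

### 2.3 Elliptic equations

**Lemma 2.3** (see [5, 6])**.** *Let $F$ be a convex function on the symmetric $d\times d$ matrices, with $F(0)=0$. Suppose that, for some $c,c'>0$,*

$$c\operatorname{tr}B\le F(A+B)-F(A)\le c'\operatorname{tr}B\qquad\text{whenever }B\succeq0 .$$

*If $\rho$ is Lipschitz on $\mathbb R^d$, then $w-F(w'')=\rho$ has a solution $w\in C^2(\mathbb R^d)$ of at most linear growth.*

Indeed, [6, Theorem 5.1] gives a uniformly continuous viscosity solution. It is locally Hölder continuous by [5, Proposition 4.10]. So the right-hand side of $F(w'')=w-\rho$ is locally Hölder continuous, and the Evans–Krylov and Caffarelli estimates [5, Theorems 6.6 and 8.1] give $w\in C^2$.

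## 3 Optimality conditions

We begin with the second-order fuzzy KKT condition.

**Theorem 3.1.** *Suppose that $\sigma=\sigma(X,Z)<\infty$. Let $\bar x$ be a $\xi$-weakly Pareto solution of (VP), and put $\varepsilon:=\max_i\xi_i$. Let $\delta>0$ be such that $(\mathcal U)$ holds on $C\cap B(\bar x,\delta)$. Denote by $I(x)$ the set of indices that maximize $f_i(x)-f_i(\bar x)+\xi_i$.*

*Then there are $x\in C\cap B(\bar x,\delta)$ and $z^*\in X^*$, with $\|z^*\|\le8\varepsilon/\delta$, having the following property. For every $h\in Z$ that is admissible at $x$ and satisfies*

$$(f_i'(x)+z^*)h\le0\qquad(i\in I(x)),\tag{3}$$

*there are $\lambda_i\ge0$, $i\in I(x)$, with $\sum_i\lambda_i=1$, and $\mu_t\ge0$, $t\in T(x,h)$, only finitely many of them nonzero, such that*

$$\Big\|\sum_i\lambda_if_i'(x)+\sum_t\mu_tg_t'(x)\Big\|\le\frac{9\varepsilon}{\delta},\tag{4}$$

$$\sum_i\lambda_if_i''(x)[h]+\sum_t\mu_t\big(g_t''(x)[h]+e(x,h;t)\big)\ge-144\,\sigma\,\frac{\varepsilon}{\delta^2}\,|h|^2.\tag{5}$$

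*Proof.* As in [17], put $\psi:=\max_i\{f_i-f_i(\bar x)+\xi_i\}$. Then $\psi\ge0$ on $C$ and $\psi(\bar x)=\varepsilon$. Lemma 2.2, with $q=2$ and $s=\sigma$, gives a point $x=x_\delta$ and a function $P$. Put $L:=8\varepsilon/\delta$ and $\Gamma:=72\sigma\varepsilon/\delta^2$, and take $z^*\in\partial P(x)$.

Fix $h$ as in the statement, and put

$$a_i:=f_i''(x)[h]+2\Gamma|h|^2,\qquad b(t):=g_t''(x)[h]+e(t).$$

We claim that no $w\in X$ satisfies

$$f_i'(x)w+L\|w\|+a_i<0\quad(i\in I(x)),\qquad g_t'(x)w+b(t)<0\quad(t\in T(x,h)).\tag{6}$$

Suppose that $w$ does, and put $x_r:=x+rh+\frac12r^2w$. Taylor's formula holds uniformly in the index, so for every $t\in T$,

$$\limsup_{s\to t,\ r\downarrow0}2r^{-2}g_s(x_r)=g_t'(x)w+b(t)<0 .$$

By compactness, $x_r\in C$ for small $r>0$. By (2),

$$P(x_r)\le P(x)+rz^*h+\tfrac12r^2\big(2\Gamma|h|^2+L\|w\|\big).$$

Together with (3) and (6), this gives $(\psi+P)(x_r)<(\psi+P)(x)$ for small $r>0$. This contradiction proves the claim.

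Given $\eta>0$, cover $T(x,h)$ by finitely many nonempty compact subsets on each of which $g_t'(x)$ varies by at most $\eta$. In the $j$th subset choose a maximizer $t_j$ of the upper semicontinuous function $b$. System (6) remains inconsistent when its second group is replaced by the finitely many inequalities

$$g_{t_j}'(x)w+\eta\|w\|+b(t_j)<0 .$$

By the alternative theorem for convex inequalities [9], some convex combination of the left-hand sides is nonnegative on $X$. Let its weights be $\alpha_i,\beta_j$, and put $\alpha:=\sum_i\alpha_i$ and $\beta:=\sum_j\beta_j$. Taking $w=0$, and then letting $w$ tend to infinity along rays, we obtain

$$\sum_i\alpha_ia_i+\sum_j\beta_jb(t_j)\ge0,\qquad\Big\|\sum_i\alpha_if_i'(x)+\sum_j\beta_jg_{t_j}'(x)\Big\|\le L\alpha+\eta\beta.\tag{7}$$

By $(\mathcal U)$ there are $d\in B_X$ and $c>0$ with $g_t'(x)d\le-c$ for all active $t$. With $A:=\max_i\|f_i'(x)\|$, the second inequality in (7) gives $(c-\eta)\beta\le(A+L)\alpha$. Thus, for $\eta\le c/2$, we have $\alpha>0$ and $\beta/\alpha\le2(A+L)/c$. Dividing (7) by $\alpha$ gives (5), and also (4) if $\eta$ is small enough. ∎

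**Remark 3.1.** For $h=0$, (4) is a smooth version of the first-order condition in [17, Theorem 3.1]. For one objective and no constraints, one of $\pm h$ always satisfies (3), so (5) bounds the Hessian from below in every test direction.

We now show that the constant $\sigma$ cannot be avoided. For $\varphi\in C^2(X)$ put

$$\kappa_\varphi(x):=\sup_{h\in B_Z}\varphi''(x)[h].$$

Call a function *cylindrical* if it has the form $V\circ Q$, where $Q:X\to X/M$ is the quotient map by a closed subspace of finite codimension, and $V$ is a $C^\infty$ function whose derivatives of every positive order are bounded. The bounded cylindrical functions form an algebra, denoted by $\mathcal A$.

**Lemma 3.1.** *For every $s$ with $0\le s<\sigma(X,Z)$, there are $K>\sqrt s$ and a convex, 1-Lipschitz, cylindrical function $W\ge W(0)=0$ such that*

$$\kappa_W\le K\ \text{ on }X,\qquad\kappa_W\ge K/5\ \text{ on }B(0,K/2).$$

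*Proof.* Let $Y=X/M\neq\{0\}$ have finite dimension $d$. Give it the quotient norm, and put $D:=Q(B_Z)$. Since $Z$ is dense, the bounded set $D$ contains a basis of $Y$. In the corresponding coordinates, define

$$F(A):=\sup_{h\in D}A(h,h)+\frac1d\operatorname{tr}A .$$

This function is sublinear and satisfies the hypotheses of Lemma 2.3. Moreover,

$$\sup_{h\in D}A(h,h)\le F(A)\le2\sup_{h\in D}A(h,h)\qquad(A\succeq0).\tag{8}$$

Let $w\in C^2(Y)$ be a solution, of at most linear growth, of

$$w(y)-F(w''(y))=\|y\|.\tag{9}$$

We use the following comparison principle: if $u,v\in C^2(Y)$ have at most linear growth and $u-F(u'')\le v-F(v'')$, then $u\le v$. To see this, let $\tau>0$ and consider a maximum point of $u-v-\tau\sum_ky_k^2$. At that point $u''\preceq v''+2\tau\,\mathrm{Id}$, and hence $u-v\le2\tau F(\mathrm{Id})$. It follows that $u-v\le\tau\sum_ky_k^2+2\tau F(\mathrm{Id})$ everywhere. Now let $\tau\to0$.

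Comparison gives three properties of $w$.

- The function $w(-\,\cdot)$ also solves (9), so $w$ is even.
- We have $w(\cdot+h)-\|h\|\le w$, so $w$ is 1-Lipschitz.
- The function $v:=\frac12\big(w(\cdot+h)+w(\cdot-h)\big)$ satisfies $v-F(v'')\ge\|\cdot\|$, because $F$ and the norm are convex. Hence $v\ge w$, so $w$ is convex.

Put $K=K_M:=w(0)=\min w$. Since $F(w'')\ge0$, we have $\|y\|\le w(y)\le\|y\|+K$. In particular $K>0$, because the norm is not differentiable at $0$. Equation (9) gives $K-\|y\|\le F(w''(y))\le K$. By (8),

$$\frac{K-\|y\|}{2}\le\sup_{h\in D}w''(y)[h]\le K.\tag{10}$$

We next show that $K_M^2>s$ for some $M$. The convex function $\omega_M(x):=w(KQx)/K$ satisfies

$$\|Qx\|\le\omega_M(x)\le\|Qx\|+1,\qquad\Delta_h\omega_M\le K_M^2|h|^2\quad(h\in Z).$$

Direct the subspaces $M$ by reverse inclusion. For each $x$, we have $\|Qx\|=\|x\|$ as soon as $M$ lies in the kernel of a norming functional of $x$. By Tychonoff's theorem the net $(\omega_M)$ has a pointwise cluster point, and this is a smoothing. If $K_M^2\le s$ for all $M$, it would give $\sigma\le s$, a contradiction.

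Fix $M$ with $K_M^2>s$. Convolve $w$ with an even, nonnegative mollifier of small support to obtain $\tilde w$. This function is even, convex and 1-Lipschitz, its derivatives of positive order are bounded, and it satisfies the upper bound in (10). Since $w''$ is continuous, the lower bound $K/4$ on the compact ball $\{\|y\|\le K/2\}$ persists as $K/5$. Put $W:=\tilde w\circ Q-\tilde w(0)$. ∎

**Remark 3.2.** Equation (9) is the Bellman equation for maximizing the discounted expected norm of a controlled martingale. It is a continuous-time relative of the extremal functions in Pisier's renorming theorem [16]. What matters here is that its solution is classical, so the nonconvex lower bound in (10) survives mollification.

Fix a nondecreasing concave $C^\infty$ function $\Psi$ on $\mathbb R$ with $\Psi(s)=s$ for $s\le1$, $\Psi(s)=2$ for $s\ge3$, and $\Psi''\ge-1$.

Let $\mathcal E(X,Z)$ be the infimum of the constants $E$ with the following property: for all $\varepsilon,\delta>0$ and every $\varepsilon$-minimizer $\bar x$ of a function $\varphi\in C^2(X)$, some $x\in B(\bar x,\delta)$ satisfies

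$$\varphi''(x)[h]\ge-E\,\frac{\varepsilon}{\delta^2}\,|h|^2\qquad\text{for all }h\in Z.$$

**Theorem 3.2.** *For every pair $(X,Z)$,*

$$\frac1{20}\,\sigma(X,Z)\le\mathcal E(X,Z)\le72\,\sigma(X,Z).$$

*The lower bound remains true if only functions $\varphi\in\mathcal A$ are allowed.*

*Proof.* At the point supplied by Lemma 2.2 we have $\Delta_{rh}\varphi\ge-\Delta_{rh}P$. Dividing by $r^2$ and letting $r\to0$ gives the upper bound.

For the lower bound, take $K$ and $W$ from Lemma 3.1, and put $\delta:=K/2$ and $\varphi:=-\delta\Psi(W/\delta)\in\mathcal A$. The origin is a $K$-minimizer of $\varphi$, and $\varphi''=-W''$ on $B(0,\delta)$. Any constant $E$ with the above property therefore satisfies $EK/\delta^2\ge K/5$, that is, $E\ge K^2/20>s/20$. Let $s\uparrow\sigma$. ∎

When $\sigma=\infty$, we shall glue these local examples into a single global one. The following variant of Whitney's Gaussian approximation [19] makes the result analytic. A function on $X$ is *entire* if it extends holomorphically to the whole complexification $X+iX$.

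**Lemma 3.2.** *Let $v\in\mathcal A$ and $\eta>0$. There is an entire function $\tilde v$, real on $X$, such that $v-\tilde v$ and its first two derivatives are bounded by $\eta$ on $X$. If $v$ vanishes on $B(0,6\rho)$, where $\rho>0$, one can also require that $|\tilde v(x+ix')|\le\eta$ for $\|x\|,\|x'\|\le\rho$.*

*Proof.* Write $v=V\circ Q$ with $Y=X/M$. Convolving $V$ with a narrow Gaussian proves the first assertion.

For the second, choose finitely many nonzero $\ell_j\in B_{Y^*}$ with $\max_j\ell_j\ge\frac56\|\cdot\|$. Choose a smooth function $\gamma$ equal to $0$ on $(-\infty,4\rho]$ and to $1$ on $[5\rho,\infty)$. Since $V$ vanishes on the ball of radius $6\rho$,

$$V=\sum_jV\,\gamma(\ell_j)\prod_{k<j}\big(1-\gamma(\ell_k)\big).$$

It suffices to treat each summand. So we may choose linear coordinates $y_1,\dots,y_d\in B_{Y^*}$ and assume that $V=0$ on $\{y_1\le4\rho\}$.

Convolve $V$ with the Gaussian of variance $\tau_1$ in $y_1$ and variance $\tau$ in each other coordinate. The result $\tilde V$ is entire. If $|\operatorname{Re}z_k|\le\rho$ and $|\operatorname{Im}z_k|\le\rho$ for all $k$, the Gaussian tail bound gives

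$$|\tilde V(z)|\le\|V\|_\infty\exp\Big(\frac{d\rho^2}{2\tau}+\frac{\rho^2}{2\tau_1}-\frac{9\rho^2}{2\tau_1}\Big).$$

First take $\tau$ so small that the $C^2$ approximation holds for all $\tau_1\le\tau$. Then take $\tau_1$ small. ∎

**Theorem 3.3.** *Suppose that $\sigma(X,Z)=\infty$, and let $0<\theta\le1$. There is an entire function $\varphi:X\to\mathbb R$ such that, at every $x\in X$:*

(i) $|\varphi(x)|\le\theta/2$ *and* $\|\varphi'(x)\|\le\theta/2$;

(ii) $-24|h|^2\le\varphi''(x)[h]\le\theta\|h\|^2$ *for all* $h\in Z$;

(iii) $\varphi''(x)[h]\le-1$ *for some* $h\in B_Z$.

*Proof.* **Step 1: building blocks.** For all $R\ge1$ and $\eta>0$, there is $u\in\mathcal A$ such that

$$|u|\le\eta,\quad\|u'\|\le\eta,\quad u''[h]\ge-\eta\|h\|^2,\quad\kappa_u\le20\quad\text{on }X,\qquad\kappa_u\ge4\quad\text{on }B(0,R).\tag{11}$$

Indeed, Lemma 3.1 provides $W$ with $K$ as large as we wish. Put $u:=(20R/K)\Psi(W/R)$. Then $|u|\le40R/K$, $\|u'\|\le20/K$, and

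$$u''[h]=\frac{20}{K}\Big(\Psi'(W/R)\,W''[h]+\frac1R\Psi''(W/R)\,(W'h)^2\Big).$$

On $B(0,R)$ we have $W\le R$, so $u''=(20/K)W''$ there. Thus (11) holds for large $K$.

**Step 2: gluing.** We add a new block only where the curvature already produced is too small. Put

$$c_n:=2+2^{-n},\qquad\theta_n:=2^{-n-2}\theta,\qquad U_0:=0 .$$

Suppose that $U_{n-1}\in\mathcal A$ has been constructed, and write $\kappa_{n-1}:=\kappa_{U_{n-1}}$. This function factors through a Lipschitz function on a finite-dimensional quotient. Since $c_n+\theta_n<c_{n-1}$, mollification in that quotient gives $\chi_n\in\mathcal A$ with $0\le\chi_n\le1$ and

$$\chi_n=1\ \text{ on }\{\kappa_{n-1}\le c_n+\theta_n\},\qquad\chi_n=0\ \text{ on }\{\kappa_{n-1}\ge c_{n-1}\}.$$

Take $u_n$ from Step 1 with $R=n$, and put $v_n:=\chi_nu_n$ and $U_n:=U_{n-1}+v_n$. The cutoff $\chi_n$ is already fixed, so we can choose $\eta$ in (11) small enough that

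$$|v_n|\le\theta_n,\quad\|v_n'\|\le\theta_n,\quad\|v_n''-\chi_nu_n''\|\le\theta_n,\quad v_n''[h]\ge-\theta_n\|h\|^2.\tag{12}$$

Since $\sum_{n\ge1}\theta_n=\theta/4$, every $U_n$ satisfies $U_n''[h]\ge-\frac\theta4\|h\|^2$.

We claim that

$$\kappa_n\ge c_n\quad\text{on }B(0,n).\tag{13}$$

Let $x\in B(0,n)$. If $\kappa_{n-1}(x)>c_n+\theta_n$, the last inequality in (12) gives $\kappa_n(x)>c_n$. Otherwise $\chi_n(x)=1$, and (11) and (12) give $\kappa_n(x)\ge4-\theta_n-\theta/4>c_n$. This proves (13).

There is also a uniform upper bound. If $\kappa_{n-1}(x)\ge3$, then $\chi_n(x)=0$ and $\kappa_n(x)\le\kappa_{n-1}(x)+\theta_n$. Otherwise $\kappa_n(x)\le23+\theta_n$. By induction, $\kappa_n\le23+\theta/4$ on $X$.

By (13), $v_{n+1}$ vanishes on $B(0,n)$ for each $n\ge1$. Hence $U:=\sum_nv_n$ coincides with $U_n$ on $B(0,n)$. It is a $C^\infty$ function, and everywhere on $X$,

$$|U|\le\frac\theta4,\qquad\|U'\|\le\frac\theta4,\qquad U''[h]\ge-\frac\theta4\|h\|^2,\qquad2\le\kappa_U\le23+\frac\theta4 .$$

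**Step 3: analyticity.** Apply Lemma 3.2 to each $v_n$ with $\eta=\theta_n$, taking $\rho=(n-1)/6$ when $n\ge2$. On each bounded subset of $X+iX$ we have $|\tilde v_n|\le\theta_n$ for all large $n$. So $\varphi:=-\sum_n\tilde v_n$ is entire. On $X$, the function $\varphi+U$ and its first two derivatives are bounded by $\theta/4$. Properties (i)–(iii) follow. ∎

We can now state the characterization.

**Theorem 3.4.** *For a Banach space $X$ and a dense space $Z$ of test directions, the following are equivalent.*

(a) *$\sigma(X,Z)<\infty$.*

(b) *The second-order fuzzy KKT condition holds. That is, the conclusion of Theorem 3.1 is true for all (VP), $\xi$, $\bar x$ and $\delta$ as in that theorem, with some fixed finite constant in place of $144\sigma$.*

(c) *Every $\varphi\in C^2(X)$ that is bounded below has a minimizing sequence $(x_n)$ with $\|\varphi'(x_n)\|\to0$ and $\inf_{h\in B_Z}\varphi''(x_n)[h]\to0$.*

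(d) *Let $\varphi$ be any bounded Lipschitz entire function such that $\varphi''(x)[h]$ is bounded on $X\times B_Z$. Then for each $\eta>0$ there is $x\in X$ with $\varphi''(x)[h]\ge-\eta|h|^2$ for all $h\in Z$.*

*When $Z=X$ with its own norm, these conditions hold if and only if $X$ is 2-smoothable.*

*Proof.* Theorem 3.1 gives (a)⇒(b). For (b)⇒(d), use Remark 3.1 with $\delta=1$ and small $\varepsilon$.

For (a)⇒(c), apply Lemma 2.2 with $\delta=1$ to an $\varepsilon$-minimizer. The resulting point $x$ satisfies

$$\varphi(x)\le\inf\varphi+9\varepsilon,\qquad\|\varphi'(x)\|\le8\varepsilon,\qquad\varphi''(x)[h]\ge-72\sigma\varepsilon|h|^2 .$$

The implication (c)⇒(d) is immediate, and Theorem 3.3 gives (d)⇒(a). The last assertion is Lemma 2.1(ii). ∎

**Example 3.1.** Suppose that $X$ is not 2-smoothable. Take $\varphi$ from Theorem 3.3 with $Z=X$, and put $f_1=\dots=f_m=\varphi$ and $T=\emptyset$. For $\xi=(\theta,\dots,\theta)$, every point of $X$ is both a $\xi$-weakly and a $\xi$-quasi-weakly Pareto solution, and its first-order residual is less than $\theta$. Yet at every point all objectives have curvature at most $-1$ in a common unit direction. The data are real-analytic and have Lipschitz gradients.

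A globally Lipschitz Hessian rules out such examples. The geometry of $X$ then affects the rate. In the rest of this section $Z=X$.

**Definition 3.1.** Let $1\le q\le2$. The space $X$ has *property $(R_q)$* if there is $E<\infty$ such that the following holds for all $\varepsilon,\delta,H>0$. Whenever $\varphi''$ is $H$-Lipschitz on $X$ and $\bar x$ is an $\varepsilon$-minimizer of $\varphi$, some $x\in B(\bar x,\delta)$ satisfies

$$\|\varphi'(x)\|\le\frac{8\varepsilon}{\delta},\qquad\varphi''(x)[h]\ge-E\Big(\frac{\varepsilon H^{2-q}}{\delta^q}\Big)^{1/(3-q)}\|h\|^2\quad(h\in X).$$

Thus the error has order $\sqrt{\varepsilon H/\delta}$ for $q=1$, and order $\varepsilon/\delta^2$ for $q=2$.

**Theorem 3.5.**

(i) *Every $q$-smoothable space has $(R_q)$. In particular, every Banach space has $(R_1)$.*

(ii) *$X$ has $(R_q)$ for some $q>1$ if and only if it is superreflexive. It has $(R_2)$ if and only if it is 2-smoothable.*

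(iii) *For $1\le p\le2$, the space $L^p[0,1]$ has $(R_q)$ if and only if $q\le p$.*

*Proof.* (i) Lemmas 2.1(i) and 2.2 give $x\in B(\bar x,\delta)$ with the gradient bound and with $\Delta_k\varphi(x)\ge-c\,\varepsilon\delta^{-q}\|k\|^q$ for all $k$, where $c$ depends only on $X$ and $q$. For $\|h\|=1$ and $r>0$, Taylor's formula yields

$$\varphi''(x)[h]\ge-c\,\varepsilon\delta^{-q}r^{q-2}-Hr/3 .$$

Choose $r=(\varepsilon/(H\delta^q))^{1/(3-q)}$.

(ii) Both sufficiency statements follow from (i). Functions in $\mathcal A$ have Lipschitz Hessians, so $(R_2)$ implies $\sigma(X,X)<\infty$ by Theorem 3.2.

Suppose that $X$ is not superreflexive. By James's criterion [10], for every $n$ there are $h_1,\dots,h_n\in B_X$ and $\ell_1,\dots,\ell_n\in B_{X^*}$ with $\ell_j(h_k)=1/2$ for $j\le k$ and $\ell_j(h_k)=0$ for $j>k$. Given $\delta\ge1$, take $n\ge3\exp(2\delta)$ and put

$$u(x):=\log\Big(\frac1n\sum_j\exp\ell_j(x)\Big),\qquad\pi_j(x):=\frac{\exp\ell_j(x)}{\sum_k\exp\ell_k(x)}.$$

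The first three derivatives of $u$ are the mean, the covariance and the third central moment of $(\ell_j)$ under $\pi(x)$. Their norms are therefore bounded by an absolute constant.

If $\|x\|\le\delta$, every $\pi_j(x)$ is at most $1/3$. So some partial sum $a=\sum_{j\le k}\pi_j(x)$ lies in $[1/3,2/3]$, and

$$u''(x)[h_k]=a(1-a)/4\ge1/18 .$$

The function $\varphi:=-\delta\Psi(u/\delta)$ has an $H$-Lipschitz Hessian, with $H$ independent of $\delta$. The origin is a $2\delta$-minimizer, and $\varphi''=-u''$ on $B(0,\delta)$. For $q>1$, the error allowed by $(R_q)$ tends to zero as $\delta\to\infty$. Hence $(R_q)$ fails.

(iii) Sufficiency follows from (i). For necessity, take disjointly supported unit vectors $h_1,\dots,h_n\in L^p$, and norming functionals $\ell_j$ supported on the same sets. Then $\sum_j|\ell_j(x)|^p\le\|x\|^p$. The function $\varphi(x):=\sum_j\cos\ell_j(x)$ has a 1-Lipschitz Hessian, and the origin is a $2n$-minimizer.

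If $\|x\|\le\delta:=n^{1/p}$, then $|\ell_j(x)|\le1$ for some $j$, and $\varphi''(x)[h_j]\le-\cos1$. Thus $(R_q)$ requires $n^{1-q/p}$ to stay bounded away from zero, which means $q\le p$. ∎

**Remark 3.3.** For a fixed $q\in(1,2)$, we do not know whether $(R_q)$ implies $q$-smoothability.

## 4 Applications

### 4.1 Vector optimization problems in function spaces

In control and approximation problems, the norm of the decision space often differs from the norm used to measure curvature. Theorem 3.4 decides which pairs of norms can be used for approximate solutions.

**Proposition 4.1.** *The equivalent conditions of Theorem 3.4:*

(i) *hold for $X=L^p[0,1]$ and $Z=L^r[0,1]$, where $1\le p\le r\le\infty$, if and only if $p<\infty$ and $r\ge2$;*

(ii) *fail for $Z=X$ when $X$ is $C[0,1]$, $c_0$, or $\ell_p$ with $1\le p<2$;*

(iii) *hold for $X=C[0,1]$ and the Hölder space $Z=C^{0,\alpha}[0,1]$, for every $\alpha\in(0,1]$.*

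*Proof.* For the positive assertions we apply Lemma 2.1(i) with $q=2$. In (i), take $V=L^{\max\{2,p\}}$. In (iii), take the fractional Sobolev space $V=W^{s,p}(0,1)$ with $p\ge2$ and $1/p<s<\alpha$. It embeds continuously in $C[0,1]$, contains $C^{0,\alpha}$ continuously, and is isometric to a subspace of an $L^p$ space.

For the negative assertions we apply Lemma 2.1(iii). If $r<2$ in (i), the indicators of $n$ equal subintervals give $1\le2\sigma n^{1-2/r}$ for all $n$, so $\sigma=\infty$. The unit vectors of $\ell_p$ give $n^{2/p}\le2\sigma n$. Finally, $L^\infty$, $C[0,1]$ and $c_0$ contain every $\ell_1^n$ isometrically, which gives $n\le2\sigma$. ∎

### 4.2 Semidefinite vector optimization problems

Let $S^n$ be the space of symmetric $n\times n$ matrices, with $A\bullet B:=\operatorname{tr}(AB)$, and let $g:X\to S^n$ be of class $C^2$. Consider

$$\mathrm{Min}_{\,\mathbb R^m_+}\ f(x)\quad\text{s.t.}\quad g(x)\preceq0.\tag{SDVP}$$

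This is (VP) with $T$ the Euclidean unit sphere and $g_v(x)=v^\top g(x)v$. Condition $(\mathcal U)$ says that $g'(x)d$ is negative definite on $\ker g(x)$ for some $d$.

**Proposition 4.2.** *Under the hypotheses of Theorem 3.1 for (SDVP), let $x$ and $z^*$ be given by that theorem, and put $G:=g(x)$. Let $h\in Z$ satisfy (3), and suppose that $B:=g'(x)h$ is negative semidefinite on $\ker G$. Then there are weights $\lambda_i\ge0$, $i\in I(x)$, of sum one, and a matrix $\Lambda\succeq0$ with $\Lambda\bullet G=0$, such that*

$$\Big\|\sum_i\lambda_if_i'(x)+\Lambda\bullet g'(x)\Big\|\le\frac{9\varepsilon}{\delta},$$

$$\sum_i\lambda_if_i''(x)[h]+\Lambda\bullet\big(g''(x)[h]-2BG^\dagger B\big)\ge-144\,\sigma\,\frac{\varepsilon}{\delta^2}\,|h|^2 .$$

*Here $G^\dagger$ is the Moore–Penrose inverse of $G$.*

*Proof.* Write a unit vector as $s=a+b$, with $a\in\ker G$ and $b\in(\ker G)^\perp$. For some constant $c$ and all small $r>0$,

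$$s^\top(G+rB)s\le(1-cr)\,b^\top Gb+2r\,b^\top Ba\le-\frac{r^2}{1-cr}\,a^\top BG^\dagger Ba .$$

Hence $h$ is admissible, and $e(v)\le-2v^\top BG^\dagger Bv$ for unit vectors $v\in\ker G$. Apply Theorem 3.1 and put $\Lambda:=\sum_v\mu_vvv^\top$. ∎

The term involving $G^\dagger$ is the usual curvature term of semidefinite programming [3].

**Remark 4.1.** If the decision variable is itself a matrix, $X=Z=S^n$ with $n\ge2$, then

$$\tfrac12\lfloor\log_2n\rfloor\le\sigma\le15(1+\log n)\quad\text{for the spectral norm},\qquad\frac n2\le\sigma\le2n\quad\text{for the trace norm}.$$

The upper bounds follow from Lemma 2.1(i), using the Schatten norms of exponents $2+\log n$ and $2$, respectively. The lower bounds follow from Lemma 2.1(iii), because the diagonal matrices contain $\ell_1^k$ isometrically, with $k=\lfloor\log_2n\rfloor$ and $k=n$, respectively. By Theorem 3.2, the resulting factors $\log n$ and $n$ in the second-order condition are unavoidable, even for one objective and no constraints.
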